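# Diode Networks and Quadratic Duality by a Single Induction

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dennis showed that a finite direct current network of sources, ideal diodes, positive linear resistors and ideal transformers is equivalent to a dual pair of convex quadratic programs. A short, self-contained proof is given of this equivalence and of the duality, existence and complementary slackness theorems which express it. The proof is one induction: each inequality is either deleted or made into an equation, with no change in the infimum. The optimal vector and its multipliers are obtained together, without Farkas' lemma, a separate attainment theorem, compactness or pivoting. No rank or non-degeneracy assumption is made. A supplement recovers Dennis's duality and complementary slackness theorems when the quadratic term is replaced by a differentiable strictly convex function.

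## CHAPTER ONE: Preface

### 1 - 1 Introduction

The central theorem of Dennis's thesis [3] identifies the solutions of a diode network with the optimal vectors of two programs, one in the currents and one in the voltages. An algebraic identity shows that a solution of the network is optimal. The difficulty lies in producing a solution when one knows only that a program has an optimal vector, or that both programs are feasible.

This is usually divided into two problems: showing that the minimum is attained, and finding multipliers of the correct sign. Both can be settled by asking one question about one inequality.

> Is there a vector which violates this inequality, satisfies all the other constraints, and costs no more than the infimum?

If there is none, the inequality can be deleted. If there is one, the inequality can be made an equation, and that same vector gives the sign of its multiplier. For the voltage program, these operations replace a diode by an open circuit or a short circuit. When no inequalities remain, the problem is a symmetric system of linear equations.

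### 1 - 2 Synopsis of Chapters

Chapter Two states the theorems on dual programs, and Chapter Three translates them into the theorem on networks. Chapter Four compares the proof with earlier ones. The induction is in Appendix A, and Appendix B deduces the theorems of Chapter Two from it. Appendix C treats non-quadratic objectives and is not needed for the main theorem. The algorithms and breakpoint curves of [3] are not considered.

### 1 - 3 Notation

Vectors are real columns, and vector inequalities hold componentwise. Matrices may have no rows or no columns. "Convex" has its modern meaning; such functions are called concave in [3].

The proof of the main theorem takes two standard facts for granted. A nonempty set of real numbers which is bounded below has an infimum. The range of a symmetric matrix is the orthogonal complement of its null space.

## CHAPTER TWO: Duality in Quadratic Programming

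### 2 - 1 The Dual Programs

Let $A$ and $B$ be arbitrary matrices with the same number of columns, and let $P$ be symmetric and positive definite. For given vectors $b,c$ and variable vectors $x,p,y$, write

$$u=Ax-b,\qquad v=c+B^Tp-A^Ty .$$

Each row $\ell$ and each column $j$ of $A$ is designated in advance as *signed* or *free*.

**Primal quadratic program:** Minimize
$$\phi(x)=\tfrac12(Bx)^TP(Bx)+c^Tx$$
with $u_\ell\ge0$ for signed $\ell$, $u_\ell=0$ for free $\ell$, and $x_j\ge0$ for signed $j$.

**Dual quadratic program:** Maximize
$$\theta(p,y)=-\tfrac12p^TP^{-1}p+b^Ty$$
with $v_j\ge0$ for signed $j$, $v_j=0$ for free $j$, and $y_\ell\ge0$ for signed $\ell$.

**Lagrangian problem:** Find feasible vectors $x$ and $(p,y)$ such that
$$p=PBx,\qquad y^Tu=0,\qquad x^Tv=0. \tag{2-1}$$

The pair in Appendix D of [3] is the case in which every index is signed, $x=(x_Q,x_L)$, $Bx=x_Q$ and $(p,y)=(y_Q,y_L)$. Linear programming is the case in which $B$ has no rows.

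### 2 - 2 The Fundamental Theorems

The following statements contain Theorems D - 1 through D - 4 of [3]. They are proved in Appendix B.

**Duality Theorem:** For a feasible vector of either program, these are equivalent:

1. It is optimal.
2. The other program has a feasible vector with the same objective value.
3. It is part of a solution of the Lagrangian problem.

**Existence Theorem:** When both programs are feasible, each has an optimal vector. When one is infeasible, neither has an optimal vector.

**Complementary Slackness Principle:** The triple $(x,p,y)$ solves the Lagrangian problem exactly when $x$ and $(p,y)$ are both optimal. All primal optimal vectors have the same $Bx$, and all dual optimal vectors have the same $p$.

## CHAPTER THREE: Equivalent Formulations for Diode Networks

### 3 - 1 Laws and Devices

Consider a finite directed graph with node incidence matrix $N$, node potentials $\pi$, branch currents $i$ and branch voltages $e$. The subscripts $V,C,D,R$ select the voltage sources, current sources, diodes and resistors. The subscripts $1,2$ select the primary and secondary transformer windings. The diagonal matrices $R$ and $T$ contain the positive resistances and the turns ratios.

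With the sign conventions of [3], a *solution* of the network is a triple $(i,e,\pi)$ satisfying

$$Ni=0,\quad i_C\text{ as prescribed},\quad i_1=-Ti_2,\quad i_D\ge0; \tag{3-1}$$
$$N^T\pi=e,\quad e_V\text{ as prescribed},\quad e_2=Te_1,\quad e_D\ge0; \tag{3-2}$$
$$e_R=-Ri_R,\qquad e_D^Ti_D=0. \tag{3-3}$$

**Current program:** Minimize $\tfrac12i_R^TRi_R-e_V^Ti_V$ subject to (3-1).

**Voltage program:** Maximize $-\tfrac12e_R^TR^{-1}e_R+i_C^Te_C$ subject to (3-2).

The *voltage reduced network* has open circuits in place of the resistors and current sources. The *current reduced network* has short circuits in place of the resistors and voltage sources.

### 3 - 2 The Equivalence

**Main Theorem (Dennis):** The current and voltage programs form a dual pair, to which the three theorems of section 2 - 2 apply. In particular:

i) A triple $(i,e,\pi)$ solves the network if and only if $i$ and $(e,\pi)$ are optimal. The two objective values are then equal.

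ii) Every optimal vector of either program is part of a solution of the network. All solutions have the same $i_R$ and $e_R$.

iii) The network is solvable if and only if both programs are feasible, and this holds if and only if both reduced networks are solvable.

**Proof:** Eliminate $i_1=-Ti_2$, and take

$$x=(i_V,i_D,i_R,i_2),\qquad y=-\pi,\qquad p=-e_R,\qquad Bx=i_R,\qquad P=R,$$
$$A=[\,N_V\ \ \ N_D\ \ \ N_R\ \ \ N_2-N_1T\,],\qquad b=-N_Ci_C,\qquad c=(-e_V,0,0,0).$$

Let the diode columns be signed and every other index free. The primal constraints are then (3-1). Also

$$v=\big(N_V^T\pi-e_V,\ \ N_D^T\pi,\ \ N_R^T\pi-e_R,\ \ N_2^T\pi-TN_1^T\pi\big),$$

so the dual constraints are (3-2), with the remaining voltages defined by $e=N^T\pi$. The objectives agree with $\phi$ and $\theta$, and (2-1) becomes (3-3). Solving the network is therefore the Lagrangian problem, and section 2 - 2 gives every assertion except the one on reduced networks.

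A solution of the voltage reduced network satisfies (3-2). Conversely, any $(e,\pi)$ satisfying (3-2) solves that network with $i=0$. Likewise the current reduced network is solvable exactly when (3-1) is feasible, as one sees by taking $e=0$, $\pi=0$. ∎

## CHAPTER FOUR: Historical Notes and Discussion

### 4 - 1 On the Earlier Proofs

The theorems, the network formulation, the use of the Legendre transform and the calculation in Property B - 1 are due to Dennis [3]. His proof begins with a theorem on homogeneous linear inequalities, derives the Kuhn–Tucker theorem, and verifies its constraint qualification. For existence he shows that the objective is bounded below on every feasible ray. The passage from this to an attained minimum is not proved there; it is a further theorem on quadratic functions (see Eaves [5]).

Dorn [4] derived quadratic duality from the duality theorem of linear programming. Scellier [11] gives a recent treatment of the voltage program for networks without transformers.

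The shortest complete earlier route known to me combines two separate results.

- **Attainment.** This is the theorem of Frank and Wolfe [7]. It has a direct analytic proof by Blum and Oettli [2]. Plutenko [10] has given an algebraic proof by diagonalization and induction over facets. These proofs also cover indefinite objectives, which are neither needed nor treated here.
- **Multipliers.** These come from Farkas' lemma, which has short proofs by Bartl [1] and Kager [8]. They can also be obtained by the perturbation argument presented by Forsgren and Wright [6].

Complementary pivoting, as in Lemke [9], gives both results together. It requires a pivot rule, a treatment of degeneracy and an analysis of termination.

### 4 - 2 Concerning the Present Proof

The ingredients of Appendix A have clear precedents. With $Q=0$ and $h=0$, Theorem A - 1 is Farkas' lemma. The choice between dropping a constraint and restricting to its hyperplane is the one made in inductive proofs of that lemma, and Bartl's proof [1] is the closest antecedent. Moving along a segment to a constraint hyperplane is familiar from incremental linear programming [12], and is used for attainment in [10]. Dennis himself opens and shorts diodes in his algorithms.

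The contribution here is to divide the cases by the weak inequality $f(w)\le\mu$, where $\mu$ is an infimum not yet known to be attained. In the first case this makes the minimizer of the relaxed problem feasible. In the second it both preserves the infimum and fixes the sign of the multiplier. I know of no earlier proof of quadratic duality arranged in this way.

### 4 - 3 Conclusion

An induction of about the length ordinarily spent on Farkas' lemma alone proves the whole theorem. Attainment needs no argument of its own. Dependent constraints, degenerate vertices and unbounded feasible sets need no special treatment.

## APPENDIX A: A Fundamental Theorem on Quadratic Minimization

Let
$$f(z)=\tfrac12z^TQz+q^Tz,\qquad g(z)=Mz-h,$$
where $Q$ is symmetric and positive semidefinite, so that $f$ is convex, and $M$ is arbitrary. Let
$$S=\{z:\ g_j(z)\ge0\text{ for }j\le k,\quad g_j(z)=0\text{ for }j>k\}.$$

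**Theorem A - 1:** Suppose that $S$ is nonempty and $\mu=\inf_S f$ is finite. Then there are $\bar z\in S$ and a vector $\lambda$ with $\lambda_1,\dots,\lambda_k\ge0$ such that
$$Q\bar z+q=M^T\lambda,\qquad \lambda^Tg(\bar z)=0. \tag{A-1}$$

**Proof:** Whenever (A-1) holds, expansion of $f$ about $\bar z$ gives, for every vector $z$,
$$f(z)-f(\bar z)=\lambda^Tg(z)+\tfrac12(z-\bar z)^TQ(z-\bar z)\ \ge\ \lambda^Tg(z). \tag{A-2}$$
For a pair $\bar z,\lambda$ as in the theorem, the right side is non-negative on $S$. The conclusion of the theorem therefore implies $f(\bar z)=\mu$.

We use induction on the number $k$ of inequalities, allowing any number of equations.

**A)** Let $k=0$. We must solve
$$\begin{bmatrix}Q&M^T\\ M&0\end{bmatrix}\begin{bmatrix}\bar z\\ -\lambda\end{bmatrix}=\begin{bmatrix}-q\\ h\end{bmatrix}.$$
The matrix is symmetric, so it suffices to show that $q^Td=h^Tr$ whenever $Qd+M^Tr=0$ and $Md=0$.

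Take $z\in S$. Then $z+\tau d\in S$ for every real $\tau$. Since $d^TQd=-(Md)^Tr=0$ and $z^TQd=-(Mz)^Tr=-h^Tr$, we have
$$f(z+\tau d)=f(z)+\tau\,(q^Td-h^Tr).$$
This is bounded below, so the coefficient of $\tau$ is zero.

**B)** Let $k\ge1$. Let $S'\supseteq S$ be obtained by deleting constraint $k$, and $S''\subseteq S$ by making it an equation. Each is described with $k-1$ inequalities. Call $w\in S'$ a *witness* if
$$g_k(w)<0\quad\text{and}\quad f(w)\le\mu .$$

*1) There is no witness.* Then $f>\mu$ at every point of $S'$ outside $S$, so $\inf_{S'}f=\mu$. Induction applied to $S'$ gives $\bar z\in S'$ and multipliers for the constraints other than $k$. Since $f(\bar z)=\mu$, the point $\bar z$ lies in $S$. Put $\lambda_k=0$.

*2) There is a witness $w$.* For any $z\in S$, the segment from $z$ to $w$ lies in $S'$ and contains a point $z''$ with $g_k(z'')=0$. Thus $z''\in S''$, and by convexity
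$$f(z'')\le\max\{f(z),f(w)\}=f(z).$$
Hence $S''$ is nonempty and $\inf_{S''}f=\mu$. Induction applied to $S''$ gives $\bar z$ and $\lambda$ with $f(\bar z)=\mu$, satisfying every requirement except possibly $\lambda_k\ge0$. Now (A-2) at $w\in S'$ gives
$$0\ \ge\ f(w)-\mu\ \ge\ \lambda^Tg(w)\ \ge\ \lambda_k\,g_k(w).$$
Since $g_k(w)<0$, it follows that $\lambda_k\ge0$. ∎

## APPENDIX B: The Theorems on Dual Quadratic Programs

**Property B - 1:** If $x$ and $(p,y)$ are feasible, then $\phi(x)\ge\theta(p,y)$. Equality holds exactly when $(x,p,y)$ solves the Lagrangian problem, and both vectors are then optimal.

**Proof:** By the definitions, $y^Tu+x^Tv=c^Tx-b^Ty+p^TBx$. Therefore
$$\phi(x)-\theta(p,y)=y^Tu+x^Tv+\tfrac12(p-PBx)^TP^{-1}(p-PBx). \tag{B-1}$$
The three terms are non-negative, and they all vanish exactly when (2-1) holds. Each objective value bounds the other program, so equality implies optimality. ∎

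**Lemma B - 1:** The Lagrangian problem has a solution if the primal program is feasible and bounded below, or if the dual program is feasible and bounded above.

**Proof:** In the first case, apply Theorem A - 1 to $f=\phi$. Denote the multiplier of the constraint on $u_\ell$ by $y_\ell$, and that of $x_j\ge0$ by $s_j$. Put $s_j=0$ for free $j$. We obtain a feasible $x$ with
$$B^TPBx+c=A^Ty+s,\qquad y^Tu+s^Tx=0 .$$
Set $p=PBx$. Then $v=s$, and the signs of the multipliers make $(p,y)$ feasible.

In the second case, apply Theorem A - 1 to $f=-\theta$. Denote the multiplier of the constraint on $v_j$ by $x_j$, and that of $y_\ell\ge0$ by $t_\ell$. Put $t_\ell=0$ for free $\ell$. We obtain a feasible $(p,y)$ with
$$P^{-1}p=Bx,\qquad -b=-Ax+t,\qquad x^Tv+t^Ty=0 .$$
Then $u=t$, and the signs of the multipliers make $x$ feasible.

In both cases $p=PBx$, and the non-negative numbers $y^Tu$ and $x^Tv$ have sum zero. ∎

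**Proof of the theorems of section 2 - 2:** The hypothesis of Lemma B - 1 holds if either program has an optimal vector. By Property B - 1 it also holds if both are feasible. In each of these situations the Lagrangian problem is solvable, so both programs have optimal vectors and their optimal values are equal.

This proves the Existence Theorem, and that 1 implies 2 in the Duality Theorem. Property B - 1 shows that 2 and 3 are equivalent and imply 1.

Any optimal $x$ and any optimal $(p,y)$ have equal objective values, so they solve the Lagrangian problem. The converse is in Property B - 1. In particular, $p=PBx$ for every such pair. Holding one member fixed and varying the other proves that $p$ and $Bx$ are unique. ∎

## APPENDIX C: Duality Relations for Strictly Convex Objectives

This supplement recovers Theorems F - 1 through F - 3 of [3]. As in [3], no existence theorem is asserted for these programs.

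Let $H$ be differentiable and strictly convex on an open convex set $\Omega$, and put $\Omega^*=\nabla H(\Omega)$. For $p\in\Omega^*$, the function $H(\xi)-p^T\xi$ has a unique minimizer $\xi(p)$, characterized by $\nabla H(\xi(p))=p$. Its minimum $\Theta(p)$ is the Legendre transform used in [3].

In section 2 - 1 now take
$$\phi(x)=H(Bx)+c^Tx,\qquad \theta(p,y)=\Theta(p)+b^Ty .$$
Feasibility includes $Bx\in\Omega$ and $p\in\Omega^*$, respectively. The relation $p=PBx$ becomes $p=\nabla H(Bx)$.

**Lemma C - 1:** The set $\Omega^*$ is open, and $\Theta$ is differentiable with $\nabla\Theta(p)=-\xi(p)$.

**Proof:** Fix $p_0\in\Omega^*$, and take a closed ball in $\Omega$ with centre $\xi(p_0)$ and any small radius $\rho$. On its boundary, $H(\xi)-p_0^T\xi$ exceeds its value at the centre by at least some $\delta>0$. If $|p-p_0|<\delta/\rho$, then $H(\xi)-p^T\xi$ is still greater on the boundary than at the centre. It therefore has an interior minimum, where $\nabla H=p$. Thus $\Omega^*$ is open and $\xi(p)$ is continuous.

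The definition of $\Theta$ as a minimum gives
$$-(p-p_0)^T\xi(p)\ \le\ \Theta(p)-\Theta(p_0)\ \le\ -(p-p_0)^T\xi(p_0),$$
and the formula for the gradient follows. ∎

**Theorem C - 1:** The Duality Theorem and the Complementary Slackness Principle hold for these programs.

**Proof:** The last term of (B-1) becomes $H(Bx)-p^TBx-\Theta(p)$. This is non-negative and vanishes exactly when $p=\nabla H(Bx)$, so Property B - 1 remains true.

Let $z^*$ be optimal for either program. Let $F$ be $\phi$ or $-\theta$ accordingly, and let $S$ be the set defined by that program's linear constraints. Since $F$ is differentiable on an open set containing $z^*$, a short step toward any $z\in S$ shows that $\nabla F(z^*)^T(z-z^*)\ge0$.

Thus $z^*$ minimizes the linear function $f(z)=\nabla F(z^*)^Tz$ on $S$. Theorem A - 1 with $Q=0$ gives multipliers with $\nabla F(z^*)=M^T\lambda$. The equality in (A-2) gives $\lambda^Tg(z^*)=0$.

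These are the equations in the proof of Lemma B - 1, with $\nabla H(Bx)$ in place of $PBx$ and $\xi(p)$ in place of $P^{-1}p$. Hence $z^*$ is part of a solution of the Lagrangian problem. Both assertions now follow from Property B - 1 as in Appendix B, the uniqueness of $Bx$ coming from $Bx=\xi(p)$. ∎
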